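# How Much Can Untrusted Advice Help a Private Distribution Tester?

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonne, Gentle, Polgar, and Singh (2026) observed that a distribution property can be tested with untrusted advice exactly when membership and farness both have Merlin–Arthur proofs. We determine how many samples such a pair of proofs can save.

Suppose that both proofs have an $\varepsilon$-differentially private verifier taking $n$ samples over a domain of size $k$. Then the property has an $\varepsilon$-private tester, with no prover, taking $O(\min\{n^2,\varepsilon^2n^3\}\log k)$ samples. This holds for any amount of communication and interaction, and it is optimal up to a constant factor. The tester works at every constant proximity above the sum of the two proofs' proximities. Below that sum, proofs with $O(1/\varepsilon)$ samples can coexist with an $\Omega(k)$ testing lower bound. We also determine the cost of removing each proof separately, and find that under privacy a proof of farness can save polynomially more than a proof of membership.

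## 1 Introduction

In a proof of proximity for a distribution property [CG18], a verifier Arthur has a few samples from an unknown distribution $\mathbf p$ over $[k]$, and an untrusted prover Merlin knows $\mathbf p$. The savings can be very large. To show that $\mathbf p$ is supported on half of the domain, Merlin lists the support and Arthur checks $O(1)$ samples. Testing this property alone takes a nearly linear number of samples [VV11].

This protocol does not let Arthur *decide* the property, since a failed proof tells him nothing. A customer who hires a data-rich company to settle a question needs evidence for whichever answer is correct. Canonne, Gentle, Polgar, and Singh [CGPS26] showed that having proofs for both answers is equivalent to having an *augmented tester* [AIRS24; ABCR25], once advice is allowed to be an arbitrary string. Their equivalence suggests the following question.

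> *If both answers can be proved to a private Arthur holding $n$ samples, how many samples would he need without Merlin?*

For decision trees, the analogous question has a classical answer: query complexity is at most the product of the two certificate complexities [BI87; Tar89]. That argument chooses which input bits to read, which a distribution tester cannot do. We show that a polynomial relation holds nonetheless, and we find its exact form.

### 1.1 The setting

Let $D(\mathbf p)$ be the total variation distance from $\mathbf p$ to a property $\mathcal P$, and call $\mathbf p$ *$\alpha$-far* if $D(\mathbf p)>\alpha$. We consider two kinds of proofs.

- A *proof of membership* with proximity $\alpha_1$ is complete on $\mathcal P$ and sound on $\alpha_1$-far distributions. Arthur takes $n_1$ samples.
- A *proof of farness* with proximity $\alpha_0$ is complete on $\alpha_0$-far distributions and sound on $\mathcal P$. Arthur takes $n_0$ samples.

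Neither proof promises anything about the remaining distributions. Both are $\varepsilon$-Arthur-private, for some $\varepsilon\in(0,1]$. Our upper bounds also cover non-private proofs, by taking $\varepsilon=1$. Throughout, we write
$$\Lambda(n):=\min\{n^2,\ \varepsilon^2n^3\}.$$

### 1.2 Our main results and contributions

In this section all proximity parameters are constants. Our first result removes Merlin.

**Theorem 1.1** (Informal; see Theorems 3.1 and 4.1). *If both proofs use at most $n$ samples, then for every $\alpha>\alpha_0+\alpha_1$ the property has an $\varepsilon$-private tester with proximity $\alpha$ and sample complexity $O(\Lambda(n)\log k)$. Some properties with such proofs require $\Omega(\Lambda(n)\log k)$ samples, even from a non-private tester.*

Without privacy, then, $n$ samples with advice are worth $\Theta(n^2\log k)$ samples without it in the worst case. The theorem also turns testing lower bounds into verification lower bounds. If testing takes $T$ samples, then one of the two proofs takes
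$$\Omega\left(\sqrt{\frac{T}{\log k}}+\Big(\frac{T}{\varepsilon^2\log k}\Big)^{1/3}\right)$$
samples, whatever its communication.

Our second result separates the roles of the two proofs.

**Theorem 1.2** (Informal; see Theorems 3.2 and 4.1). *The distance $D(\mathbf p)$ can be located $\varepsilon$-privately within an interval of any constant length greater than $\alpha_0+\alpha_1$, using*
$$O\big(\varepsilon n_1^2+\Lambda(n_0)\log^2k\big)$$
*samples. Each term is optimal up to a constant factor, even when the other proof uses only $O(1/\varepsilon)$ samples.*

For example, let $\varepsilon=n^{-1/2}$ and suppose that one of the proofs uses $O(1/\varepsilon)$ samples. If the other is an $n$-sample proof of membership, the pair can replace about $n^{3/2}$ samples. If it is an $n$-sample proof of farness, the pair can replace about $n^2$, as many as without privacy.

Our last result shows that $\alpha_0+\alpha_1$ is a sharp threshold.

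**Theorem 1.3** (Informal; see Theorem 4.2). *For every $\alpha<\alpha_0+\alpha_1\le1$, some property has both proofs with $O(1/\varepsilon)$ samples and requires $\Omega(k)$ samples to test with proximity $\alpha$.*

The upper bounds allow secret coins and any number of rounds. The lower bounds use only non-interactive proofs. Section A states the consequences for augmented testers.

### 1.3 Comparison with [CGPS26] and [CG18]

Theorems A.3 and A.4 of [CGPS26] relate augmented testers to pairs of MA proofs, but do not compare either with ordinary testers. The general comparison known to us is due to Chiesa and Gur [CG18]: an MA or AM proof with $n$ samples and $c$ bits of communication gives a tester with $O(nc)$ samples. That bound says nothing when the advice describes a whole distribution, as it does in [AIRS24; ABCR25]. It also does not apply to secret-coin proofs. Our bounds need proofs on both sides, and in exchange have no dependence on communication.

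### 1.4 Technical overview

**The tester.** Suppose first that $\mathbf p$ is drawn from a known prior on $\mathcal P$. After $t$ samples, Arthur computes the posterior mean $\mathbf q_t$. An entropy argument shows that, for some $t=O(\Lambda(n)\log k)$, no private $n$-sample test distinguishes his next samples from samples of $\mathbf q_t$.

Both proofs now come into play. If $\mathbf q_t$ were far from $\mathcal P$, its proof of farness would distinguish the two, so $\mathbf q_t$ is near some $\mathbf p^*\in\mathcal P$. Arthur passes fresh samples through a channel that maps $\mathbf q_t$ to $\mathbf p^*$, and checks the proof of membership for $\mathbf p^*$. This check is sound for every choice of $\mathbf q_t$. He can therefore protect the first $t$ samples by also trying all small modifications of them. The minimax theorem then removes the prior.

**The estimator.** The estimator is the distance from the empirical distribution to $\mathcal P$, plus noise. A proof of membership prevents overestimation, by a birthday bound. A proof of farness prevents underestimation, by the entropy argument applied to the member of $\mathcal P$ nearest to the empirical distribution.

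**The lower bounds.** In our main construction, a small part of the distribution is a *signature*, which determines where the rest of the mass must lie. Reading the signature takes $\Lambda(n)\log k$ samples. However, the points of a signature have a slight pairwise bias under a random sign matrix, and no diffuse distribution has this bias. A statistic of sensitivity 2 detects it from $n$ samples. To prove farness, Merlin lists the heavy points. Only $O(1)$ signatures overlap that list substantially, and the statistic excludes all the others.

### 1.5 Further prior work

Private verifiers were introduced by Du, Dwork, Tankala, and Zhang [DDTZ26]. Canonne, Polgar, Singh, Thyagarajan, and Yang [CPSTY26] studied proofs of farness and showed that farness from uniformity can be verified with $O(1)$ samples. Chakraborty et al. [CFGMS22] proved a nearly quadratic relation between testing and tolerant testing of label-invariant properties. They assume that a tester already exists, which is much stronger than assuming two proofs.

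Several of our tools come from elsewhere.

- The entropy argument is the pinning, or correlation rounding, lemma [Mon08; RT12; JKR19]. The closest use we know is by Blanc and Valiant [BV24], who reduce adaptive to oblivious corruptions with $O(n^4\log^2k)$ samples. Lemma 3.7 treats projection onto $\mathcal P$ much as they treat an adaptive corruption.
- The birthday coupling is as in [DF80], and bounding private tests through Hamming couplings follows [ASZ18].
- Our use of minimax resembles Sandroni's argument that an uninformed forecaster can pass statistical tests [San03].
- Signatures are inspired by cheat sheets [ABK16] and by the embedded proofs of [FF06]. The rate $\varepsilon^2n^3$ in their construction was suggested by the $d^{1/3}/\varepsilon^{2/3}$ term in private mean testing [Nar22].

### 1.6 Discussion and future directions

Our results concern sample complexity. The tester of Theorem 1.1 comes from a minimax argument, and the estimator of Theorem 1.2 is efficient only if $D$ can be computed efficiently. Three questions remain.

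- Do efficient provers and verifiers on both sides give an efficient tester?
- When $n_1\gg n_0$, our bounds determine the cost of testing only up to a factor of $\log k$. Is it $\Theta(\varepsilon n_1^2+\Lambda(n_0)\log k)$?
- Theorem 4.1 assumes $k\ge n^{20}$, an exponent we have not optimized. How small can the domain be?

### 1.7 AI methodology

The results and text of this paper were produced by an AI system. The proofs have not been refereed or machine-checked.

## 2 Preliminaries

Logarithms are natural and $k\ge2$. We write $\Delta(k)$ for the set of distributions on $[k]$, $\mathbf u_S$ for the uniform distribution on $S$, and $\mathbf p(f)$ for $\mathbb E_{x\sim\mathbf p}f(x)$. Two samples are *neighbors* if their Hamming distance $\mathrm d_{\mathrm H}$ is 1. The *sensitivity* of a function is its largest change between neighbors. An algorithm is $\varepsilon$-differentially private ($\varepsilon$-DP) if passing to a neighbor changes the probability of each output event by a factor of at most $e^\varepsilon$.

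### 2.1 Defining the model

A *property* is a nonempty closed set $\mathcal P\subseteq\Delta(k)$. Put
$$D(\mathbf p):=\min_{\mathbf q\in\mathcal P}\mathrm d_{\mathrm{TV}}(\mathbf p,\mathbf q),\qquad \mathcal F_\alpha:=\{\mathbf p:D(\mathbf p)>\alpha\}.$$
A *tester with proximity $\alpha$* accepts with probability at least $2/3$ on $\mathcal P$ and at most $1/3$ on $\mathcal F_\alpha$.

**Definition 2.1** ([CG18; CGPS26]). An $n$-sample *proof system* for a pair $(\mathcal Y,\mathcal N)$ of disjoint subsets of $\Delta(k)$ is an interactive verifier holding $n$ independent samples from $\mathbf p$, such that:

- (Completeness) if $\mathbf p\in\mathcal Y$, some prover strategy makes it accept with probability at least $2/3$;
- (Soundness) if $\mathbf p\in\mathcal N$, every prover strategy makes it accept with probability at most $1/3$.

The system is *$\varepsilon$-Arthur-private* if, for every prover strategy, the verifier's messages and decision are $\varepsilon$-DP in its samples. It is *MA* if the only communication is one message from the prover. Proofs of membership are systems for $(\mathcal P,\mathcal F_{\alpha_1})$, and proofs of farness are systems for $(\mathcal F_{\alpha_0},\mathcal P)$.

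An *$(n,\varepsilon)$-test* is a function $\phi\colon[k]^n\to[0,1]$ of sensitivity at most $\varepsilon$. We write $\phi(\mathbf p)$ for its mean under $\mathbf p^{\otimes n}$. Our upper bounds use proof systems only through the following version of the simulation argument of [CG18].

**Lemma 2.2.** *Suppose $(\mathcal Y,\mathcal N)$ has an $\varepsilon$-Arthur-private $n$-sample proof system. Then every $\mathbf p\in\mathcal Y$ has a* certificate: *an $(n,\varepsilon)$-test $\phi$ with $\phi(\mathbf p)\ge2/3$ and $\phi(\mathbf q)\le1/3$ for all $\mathbf q\in\mathcal N$.*

*Proof.* Fix the honest strategy for $\mathbf p$, and let $\phi(x)$ be the probability that Arthur accepts against it when his sample is $x$. Completeness and soundness give the two bounds. For neighbors $x,x'$, privacy gives $\phi(x')\ge e^{-\varepsilon}\phi(x)\ge\phi(x)-\varepsilon$. ∎

For non-private proofs the lemma holds with $\varepsilon=1$. For $(\varepsilon,\delta)$-private proofs it holds with $\min\{1,\varepsilon+\delta\}$ in place of $\varepsilon$. All our upper bounds extend accordingly.

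Any two values of an $(n,\varepsilon)$-test differ by at most $\varepsilon n$. Hence, if $\mathcal Y$ and $\mathcal N$ are nonempty,
$$\varepsilon n\ge\frac13\qquad\text{and}\qquad\Lambda(n)\ge\frac n9\ge\frac1{27\varepsilon}.\tag{1}$$

### 2.2 Useful notions and notation

**Fact 2.3** (Bounded differences, see [BLM13], and the Laplace mechanism). *Let $W$ be a function of $N$ independent variables, with sensitivity at most $c$. Then $\operatorname{Var}W\le Nc^2/4$ and $\Pr[|W-\mathbb EW|\ge x]\le2e^{-2x^2/(Nc^2)}$. Moreover, $W+\mathrm{Lap}(c/\varepsilon)$ is $\varepsilon$-DP, and the added noise has variance $2c^2/\varepsilon^2$.*

In particular, for $f\colon[k]\to[0,1]$, one can estimate $\mathbf p(f)$ privately to any constant accuracy and confidence from $O(1/\varepsilon)$ samples. We also use the following consequence of Cauchy–Schwarz, valid for every event $E$ of positive probability:
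$$\big|\mathbb E[W\mid E]-\mathbb EW\big|\le\sqrt{\operatorname{Var}W/\Pr[E]}.\tag{2}$$

**Fact 2.4** (Marton [Mar86]). *For every distribution $M$ on $[k]^n$ and every $\mathbf q\in\Delta(k)$, there is a coupling of $M$ and $\mathbf q^{\otimes n}$ with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(M\,\|\,\mathbf q^{\otimes n})/2}$.*

Together with Pinsker's inequality, this shows that every $(n,\varepsilon)$-test satisfies
$$\big|\mathbb E_M\phi-\phi(\mathbf q)\big|^2\le\tfrac12\min\{1,\varepsilon^2n\}\cdot\mathrm{KL}(M\,\|\,\mathbf q^{\otimes n}).\tag{3}$$

## 3 Removing Merlin

Throughout this section, $\mathcal P$ has $\varepsilon$-Arthur-private proofs of membership and farness with parameters $(\alpha_1,n_1)$ and $(\alpha_0,n_0)$, and $\eta\in(0,1]$. We prove two theorems.

**Theorem 3.1.** *Let $n=\max\{n_0,n_1\}$. Then $\mathcal P$ has an $\varepsilon$-DP tester with proximity $\alpha_0+\alpha_1+\eta$ and sample complexity $O(\Lambda(n)\log k/\eta^4)$.*

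**Theorem 3.2.** *There is an $\varepsilon$-DP algorithm that takes $O(\varepsilon n_1^2+\Lambda(n_0)\log^2k/\eta^2)$ samples from any $\mathbf p$ and, with probability at least $9/10$, outputs a number in $[D(\mathbf p)-\alpha_0-\eta,\ D(\mathbf p)+\alpha_1+\eta]$.*

If $\mathcal F_{\alpha_0}$ is empty, the tester can always accept and the estimator can output $0$. We may therefore assume that (1) holds for $n_0$, and hence for $n$.

### 3.1 Setting the stage

Let $\mathbf r$ be a random element of $\Delta(k)$ taking finitely many values. Given $\mathbf r$, let $Z_1,Z_2,\dots$ be independent samples from it. For $t\ge0$, define
$$\mathbf q_t:=\mathbb E[\mathbf r\mid Z_{\le t}],\qquad \Gamma_t:=\sup_\phi\big|\,\mathbb E[\phi(\mathbf r)\mid Z_{\le t}]-\phi(\mathbf q_t)\big|,$$
where $\phi$ ranges over $(n,\varepsilon)$-tests. The supremum is taken separately for each value of $Z_{\le t}$, so it covers tests chosen after seeing those samples.

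**Lemma 3.3.** *For all $n$ and $\varepsilon$, we have $\sum_{t\ge0}\mathbb E\,\Gamma_t^2\le\frac14\Lambda(n)\log k$.*

*Proof.* Let $h_t:=\mathrm H(Z_{t+1}\mid Z_{\le t})\in[0,\log k]$. Let $M_t$ be the conditional law of $(Z_{t+1},\dots,Z_{t+n})$ given $Z_{\le t}$. Every marginal of $M_t$ equals $\mathbf q_t$, so the chain rule gives
$$\mathbb E\,\mathrm{KL}(M_t\,\|\,\mathbf q_t^{\otimes n})=\sum_{j=0}^{n-1}(h_t-h_{t+j}).$$
For every $s$, telescoping gives $\sum_{t<s}(h_t-h_{t+j})=\sum_{i<j}(h_i-h_{s+i})\le j\log k$. The expected divergences therefore sum to at most $\frac12n^2\log k$. Since $\mathbb E_{M_t}\phi=\mathbb E[\phi(\mathbf r)\mid Z_{\le t}]$, the lemma follows from (3). ∎

**Claim 3.4.** *Suppose that $n\ge n_0$ and that $\mathbf r$ always lies in $\mathcal P$. If $D(\mathbf q_t)>\alpha_0$, then $\Gamma_t\ge1/3$.*

*Proof.* Let $\phi$ be a certificate of farness for $\mathbf q_t$, ignoring any surplus samples. Then $\phi(\mathbf q_t)\ge2/3$, while $\phi(\mathbf r)\le1/3$ for every value of $\mathbf r$. ∎

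### 3.2 The tester, and its analysis

Write $\mathcal F:=\mathcal F_{\alpha_0+\alpha_1+\eta}$. We first show that, given a prior on $\mathcal P$, Arthur can use his own samples to find a sound check that he is reasonably likely to pass.

**Lemma 3.5.** *Let $\mathbf r$ be a random member of $\mathcal P$ taking finitely many values. For some $t=O(\Lambda(n)\log k/\eta^4)$, one can assign to each $z\in[k]^t$ a function $w_z\colon[k]\to[0,1]$ and an $(n,\varepsilon)$-test $\phi_z$, both depending only on the multiset of entries of $z$, so that:*

1. *for every $z$ and every $\mathbf p\in\mathcal F$, either $\mathbf p(w_z)\ge\alpha_0+\eta$ or $\phi_z(\mathbf p)\le1/3$;*
2. *with probability at least $1/6$ over $\mathbf r$ and $Z\sim\mathbf r^{\otimes t}$, both $\mathbf r(w_Z)\le\alpha_0+\eta/2$ and $\phi_Z(\mathbf r)\ge1/2$.*

*Proof.* Define $\Gamma'_t$ like $\Gamma_t$, but with $(2,1)$-tests. By Lemma 3.3,
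$$\sum_{t\ge0}\mathbb E\big[\Gamma_t^2+\eta^{-4}\Gamma_t'^2\big]\le\big(\Lambda(n)/4+\eta^{-4}\big)\log k.$$
Let $t$ be the first index whose term is at most $48^{-2}$. By (1), $t=O(\Lambda(n)\log k/\eta^4)$. Moreover, $\mathbb E\Gamma_t\le1/48$ and $\mathbb E\Gamma'_t\le\eta^2/48$.

Let $\mathbf q_z$ be the value of $\mathbf q_t$ when $Z=z$. It depends only on the multiset of $z$. Call $z$ *valid* if it has positive probability and $D(\mathbf q_z)\le\alpha_0$. For invalid $z$, set $w_z=0$ and $\phi_z=0$.

For valid $z$, make the following choices as functions of $\mathbf q_z$. Take a nearest point $\mathbf p^*\in\mathcal P$ and a certificate of membership $\phi^*$ for it. A maximal coupling of $\mathbf q_z$ and $\mathbf p^*$ gives a randomized map $\mathsf K\colon[k]\to[k]$ that sends $\mathbf q_z$ to $\mathbf p^*$. Set
$$w_z(x):=\Pr[\mathsf K(x)\ne x],\qquad\phi_z(x_1,\dots,x_n):=\mathbb E\,\phi^*(\mathsf K(x_1),\dots,\mathsf K(x_n)),$$
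where the applications of $\mathsf K$ are independent. Then $\phi_z$ is an $(n,\varepsilon)$-test, $\phi_z(\mathbf q_z)\ge2/3$, and $\mathbf q_z(w_z)\le\alpha_0$.

*Item 1.* This is immediate for invalid $z$. Suppose $z$ is valid and $\mathbf p(w_z)<\alpha_0+\eta$. The image $\mathsf K\mathbf p$ is within distance $\mathbf p(w_z)$ of $\mathbf p$, so it is $\alpha_1$-far. Thus $\phi_z(\mathbf p)=\phi^*(\mathsf K\mathbf p)\le1/3$.

*Item 2.* If $Z$ is valid, then $\mathbb E[\phi_Z(\mathbf r)\mid Z]\ge2/3-\Gamma_t$. If it is invalid, then $\Gamma_t\ge1/3$ by Claim 3.4. In both cases the conditional mean is at least $2/3-2\Gamma_t$. Hence $\mathbb E\phi_Z(\mathbf r)\ge5/8$, which implies $\Pr[\phi_Z(\mathbf r)\ge1/2]\ge1/4$.

The function $(x_1,x_2)\mapsto w_Z(x_1)w_Z(x_2)$ is a $(2,1)$-test, so
$$\operatorname{Var}[\mathbf r(w_Z)\mid Z]=\mathbb E[\mathbf r(w_Z)^2\mid Z]-\mathbf q_Z(w_Z)^2\le\Gamma'_t.$$
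By Chebyshev's inequality, $\Pr[\mathbf r(w_Z)>\alpha_0+\eta/2]\le4\,\mathbb E\Gamma'_t/\eta^2\le1/12$. Both conditions therefore hold with probability at least $1/4-1/12=1/6$. ∎

It remains to make this check insensitive to the samples in $z$ and to remove the prior.

*Proof of Theorem 3.1.* Fix a prior and apply Lemma 3.5. Split the sample into $z\in[k]^t$ and a remainder $x$, which consists of $R$ blocks of $n$ samples and $m$ further samples. For a sufficiently large absolute constant $C$, take
$$R:=18+\Big\lceil\frac{C\min\{1,\varepsilon^2n\}\log k}{\varepsilon}\Big\rceil,\qquad m:=\Big\lceil\frac{C\log k}{\varepsilon\eta^2}\Big\rceil.$$
By (1), we have $Rn=O\big(n+\Lambda(n)\log k/(\varepsilon n)\big)=O(\Lambda(n)\log k)$ and $m=O(\Lambda(n)\log k/\eta^2)$. After padding with ignored samples, the total is a number $N=O(\Lambda(n)\log k/\eta^4)$ that does not depend on the prior.

For $z'\in[k]^t$, let $\bar\phi_{z'}$ be the average of $\phi_{z'}$ over the $R$ blocks, and let $\bar w_{z'}$ be the average of $w_{z'}$ over the $m$ further samples. Apply Fact 2.3, taking the variables of $\bar\phi_{z'}$ to be either the blocks or the individual samples, whichever gives the better bound. For every fixed $z'$ and $\mathbf p$, we obtain
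$$|\bar\phi_{z'}-\phi_{z'}(\mathbf p)|\le\tfrac1{18}\quad\text{and}\quad|\bar w_{z'}-\mathbf p(w_{z'})|\le\tfrac\eta6\tag{4}$$
except with probability $k^{-2/\varepsilon}/50$.

Let $\psi_{z'}(x)$ be the value
$$\min\big\{18\bar\phi_{z'}-7,\ \ 5-6(\bar w_{z'}-\alpha_0)/\eta\big\}$$
clipped to $[0,1]$. Its sensitivity in $x$ is at most $\max\{18\varepsilon/R,\ 6/(\eta m)\}\le\varepsilon$. Therefore
$$T(z,x):=\max_{z'\in[k]^t}\big(\psi_{z'}(x)-\varepsilon\,\mathrm d_{\mathrm H}(z,z')\big)$$
takes values in $[0,1]$ and is an $(N,\varepsilon)$-test.

**Soundness.** Let $\mathbf p\in\mathcal F$ and fix $z$. If $T(z,x)>0$, then $\psi_{z'}(x)>0$ for some $z'$ with $\mathrm d_{\mathrm H}(z,z')<1/\varepsilon$. These $z'$ form at most $k^{2/\varepsilon}$ multisets, because each change is described by the value removed and the value inserted. By item 1 of Lemma 3.5, $\psi_{z'}(x)=0$ whenever (4) holds. A union bound gives $T(\mathbf p)\le1/50$.

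**Completeness on average.** If the event in item 2 occurs and (4) holds for $z'=Z$, then $T=\psi_Z=1$. Hence $\mathbb E\,T(\mathbf r)\ge\frac16\cdot\frac{49}{50}>\frac17$.

**Removing the prior.** Let $\mathcal S$ be the set of $(N,\varepsilon)$-tests whose mean is at most $1/50$ on all of $\mathcal F$. Let $\mathcal M$ be the convex hull of $\{\mathbf p^{\otimes N}:\mathbf p\in\mathcal P\}$. Both are compact convex sets in a finite-dimensional space. We have shown that
$$\min_{M\in\mathcal M}\max_{T\in\mathcal S}\mathbb E_MT\ge1/7.$$
By the minimax theorem, a single $T^*\in\mathcal S$ satisfies $T^*(\mathbf p)\ge1/7$ for every $\mathbf p\in\mathcal P$.

The tester averages $T^*$ over $B$ independent blocks, adds $\mathrm{Lap}(1/B)$, and accepts if the result exceeds $1/12$. The average has sensitivity at most $\varepsilon/B$, so the tester is $\varepsilon$-DP. By Chebyshev's inequality, it is correct for a sufficiently large constant $B$. ∎

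### 3.3 The estimator, and its analysis

Let $\hat{\mathbf p}$ be the empirical distribution of $X\sim\mathbf p^{\otimes N}$. The estimator outputs
$$D(\hat{\mathbf p})+\mathrm{Lap}\big(1/(\varepsilon N)\big).$$
Since $D(\hat{\mathbf p})$ has sensitivity at most $1/N$, this is $\varepsilon$-DP and $\operatorname{Var}D(\hat{\mathbf p})\le1/(4N)$. Each of the two proofs controls one side of the bias.

**Lemma 3.6** (Proofs of membership prevent overestimation). *If $N\ge3\varepsilon n_1^2$, then $\mathbb E D(\hat{\mathbf p})\le D(\mathbf p)+\alpha_1+1/\sqrt N$.*

*Proof.* First let $\mathbf p\in\mathcal P$, with certificate $\phi$. Draw $n_1$ samples from $\hat{\mathbf p}$ by choosing independent uniform indices in $[N]$. If we replace each draw whose index appeared earlier by a fresh sample from $\mathbf p$, the resulting tuple has law $\mathbf p^{\otimes n_1}$. The expected number of replacements is at most $n_1^2/(2N)$. Hence
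$$\mathbb E\,\phi(\hat{\mathbf p})\ge\frac23-\frac{\varepsilon n_1^2}{2N}\ge\frac12.$$
Since $\phi(\hat{\mathbf p})\le1/3$ whenever $D(\hat{\mathbf p})>\alpha_1$, the event $D(\hat{\mathbf p})\le\alpha_1$ has probability at least $1/4$. By (2), $\mathbb ED(\hat{\mathbf p})\le\alpha_1+1/\sqrt N$.

For general $\mathbf p$, maximally couple each sample with a sample from a nearest member of $\mathcal P$. The expected distance between the two empirical distributions is then at most $D(\mathbf p)$, and $D$ is 1-Lipschitz. ∎

**Lemma 3.7** (Proofs of farness prevent underestimation). *For every $N$,*
$$\mathbb ED(\hat{\mathbf p})\ge D(\mathbf p)-\alpha_0-\frac{3\sqrt{\Lambda(n_0)}\log k+1}{\sqrt N}.$$

*Proof.* Let $\mathbf r$ be a member of $\mathcal P$ nearest to $\hat{\mathbf p}$, chosen as a function of $X$. Given $X$, draw $Z_1,Z_2,\dots$ independently from $\mathbf r$, and use Section 3.1 with $n=n_0$. By Lemma 3.3, some $t\le\frac92\Lambda(n_0)\log k$ has $\mathbb E\Gamma_t^2\le1/18$. Write $Z:=Z_{\le t}$. The event $E:=\{D(\mathbf q_t)\le\alpha_0\}$ is determined by $Z$, and by Claim 3.4 and Markov's inequality it has probability at least $1/2$.

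Let $\bar{\mathbf p}:=\mathbb E[\hat{\mathbf p}\mid Z]$, the average of the conditional laws of the $X_i$. By Pinsker's inequality, convexity of KL divergence, and independence of the $X_i$,
$$2\,\mathbb E\,\mathrm d_{\mathrm{TV}}(\bar{\mathbf p},\mathbf p)^2\le\frac1N\sum_{i=1}^N\mathrm I(X_i;Z)\le\frac{\mathrm I(X;Z)}N\le\frac{t\log k}N.\tag{5}$$
Convexity of total variation distance gives
$$\mathrm d_{\mathrm{TV}}(\bar{\mathbf p},\mathbf q_t)\le\mathbb E[\mathrm d_{\mathrm{TV}}(\hat{\mathbf p},\mathbf r)\mid Z]=\mathbb E[D(\hat{\mathbf p})\mid Z].$$
On $E$, the triangle inequality therefore yields
$$D(\mathbf p)\le\mathrm d_{\mathrm{TV}}(\mathbf p,\bar{\mathbf p})+\mathbb E[D(\hat{\mathbf p})\mid Z]+\alpha_0.$$
Take expectations conditional on $E$. By (5), the first term contributes at most $\sqrt{t\log k/N}$. By (2), the second contributes at most $\mathbb ED(\hat{\mathbf p})+1/\sqrt{2N}$. Substituting the bound on $t$ proves the lemma. ∎

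*Proof of Theorem 3.2.* Take $N=\lceil3\varepsilon n_1^2+C\Lambda(n_0)\log^2k/\eta^2\rceil$ for a large constant $C$. By (1) and the two lemmas, the mean of the output lies in
$$[D(\mathbf p)-\alpha_0-\eta/2,\ D(\mathbf p)+\alpha_1+\eta/2].$$
Its variance is at most $1/(4N)+2/(\varepsilon N)^2$, which is at most $\eta^2/40$ by (1). Chebyshev's inequality finishes the proof. ∎

## 4 Matching lower bounds

In this section we prove the following two theorems. All proof systems constructed here are $\varepsilon$-Arthur-private and MA. All lower bounds hold against non-private algorithms.

**Theorem 4.1.** *There is an absolute constant $C_*$ such that, for all $\varepsilon\in(0,1]$ and all integers $n\ge C_*/\varepsilon$ and $k\ge n^{20}$, the following hold with $\alpha_0=\alpha_1=1/100$.*

1. *Some property over $[k]$ has proofs with $n_1=O(n)$ and $n_0=O(1/\varepsilon)$, and testing it with proximity $1/5$ requires $\Omega(\varepsilon n^2)$ samples. So does estimating $D$ to within $\pm1/20$.*
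2. *Some property over $[k]$ has proofs with $n_1=O(1/\varepsilon)$ and $n_0=O(n)$, and testing it with proximity $1/5$ requires $\Omega(\Lambda(n)\log k)$ samples. Estimating $D$ to within $\pm1/20$ requires $\Omega(\Lambda(n)\log^2k)$ samples.*

**Theorem 4.2.** *Fix positive constants $\alpha,\alpha_0,\alpha_1$ with $\alpha<\alpha_0+\alpha_1\le1$. For all large $k$, some property over $[k]$ has proofs with proximities $\alpha_0,\alpha_1$ and $n_0,n_1=O(1/\varepsilon)$, while testing it with proximity $\alpha$ requires $\Omega(k)$ samples.*

### 4.1 Three building blocks

**Lemma 4.3.** *Let $\mathcal C\subseteq\Delta(k)$ be nonempty, compact, and convex, and let $\zeta>0$ be a constant. Then $\mathcal C$ has a proof of farness with proximity $\zeta$ and $O(1/\varepsilon)$ samples.*

*Proof.* If $\mathbf p$ is $\zeta$-far from $\mathcal C$, minimax gives an $f\colon[k]\to[0,1]$ with $\mathbf p(f)>\max_{\mathbf q\in\mathcal C}\mathbf q(f)+\zeta$. Merlin sends $f$ rounded down to multiples of $\zeta/2$, which preserves a gap of $\zeta/2$. Arthur privately estimates the mean of the function he receives. He accepts if the estimate exceeds the largest mean over $\mathcal C$ by at least $\zeta/4$. ∎

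The next lemma is an elementary form of soft covering [Wyn75].

**Lemma 4.4.** *Let $\nu_1,\dots,\nu_L$ be independent copies of a random distribution $\nu$ on a set of size at most $\sqrt L$. Then $\mathbb E\,\mathrm d_{\mathrm{TV}}\big(\frac1L\sum_\ell\nu_\ell,\ \mathbb E\nu\big)\le L^{-1/4}$.*

*Proof.* At each point $x$, we have $\operatorname{Var}\nu(x)\le\mathbb E\nu(x)$. The expected $\ell_1$ distance is thus at most $\sum_x\sqrt{\mathbb E\nu(x)/L}$, which is at most $L^{-1/4}$ by Cauchy–Schwarz. ∎

For a word $y\in[Q]^d$, let $G_y:=\{(j,y_j):j\in[d]\}$ be its graph, and let $\mathbf g_y$ be uniform on $G_y$. Given words $y_1,\dots,y_L$, write $G_\ell:=G_{y_\ell}$. Call $y$ *remote* if it agrees with each $y_\ell$ on at most a $3/(2Q)$ fraction of positions.

**Lemma 4.5.** *Let $Q\ge2$ and $10^8\le L\le e^{d/(4Q^2)}$, and draw $y_1,\dots,y_L$ independently and uniformly.*

1. *For every outcome of this draw, a fresh uniform word is remote with probability at least $1-1/L$.*
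2. *With probability at least $9/10$, the list is* hard: *no algorithm taking at most $\log L/(2\log Q)$ samples accepts every $\mathbf g_{y_\ell}$ with probability at least $2/3$ and every remote $\mathbf g_y$ with probability at most $1/3$.*

*Proof.* For item 1, Hoeffding's inequality and a union bound show that the failure probability is at most $Le^{-d/(2Q^2)}\le1/L$.

For item 2, let $N=\lfloor\log L/(2\log Q)\rfloor$. Compare the law of $N$ samples from $\mathbf g_{y_\ell}$, for uniform $\ell$, with the law of $N$ samples from $\mathbf g_y$, for uniform $y$. The sampled positions have the same distribution in both cases. Once they are fixed, there are at most $Q^N\le\sqrt L$ outcomes. By Lemma 4.4, the expected distance between the two laws is at most $1/100$, so the distance is at most $1/10$ with probability at least $9/10$. An algorithm as described would distinguish the two laws with advantage at least $1/3-1/L>1/10$. ∎

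### 4.2 The cost of removing a proof of membership

We use the private learning protocol of [CGPS26, Theorem B.2], which is based on the identity tester of [ASZ18]. For constant accuracy on a domain of size $k'$, it is an $\varepsilon$-Arthur-private MA protocol with
$$O\big(\sqrt{k'/\varepsilon}+k'^{1/3}/\varepsilon^{2/3}+1/\varepsilon\big)$$
samples. With an honest Merlin, it outputs an accurate approximation of $\mathbf p$ with probability at least $2/3$. With any Merlin, it outputs an inaccurate one with probability at most $1/3$.

*Proof of Theorem 4.1, item 1.* Take $Q=2$, $d=\lceil\varepsilon n^2\rceil$, and $L=\lfloor e^{d/16}\rfloor$, and fix a hard list. Embed $[d]\times[2]$ in $[k]$, and let $\mathcal P$ be the convex hull of the $\mathbf g_{y_\ell}$. Lemma 4.3 gives the proof of farness.

For membership, merge the unused domain elements into one, which preserves the distance to $\mathcal P$. Run the learning protocol with accuracy $1/200$ on the resulting $2d+1$ elements, and accept if it outputs a distribution within $1/200$ of $\mathcal P$. Since $d\ge1/\varepsilon$, this takes $O(\sqrt{d/\varepsilon})=O(n)$ samples.

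If $y$ is remote, every member of $\mathcal P$ gives $G_y$ mass at most $3/4$, so $D(\mathbf g_y)\ge1/4$. By hardness, testing and estimation both require $\Omega(\log L)=\Omega(\varepsilon n^2)$ samples. ∎

### 4.3 The cost of removing a proof of farness

#### 4.3.1 Setting the stage

Fix the constants
$$\rho:=\frac1{200},\qquad\gamma:=\frac1{1000},\qquad\kappa:=\Big(\frac{768}{\rho^2}\Big)^2,\qquad J:=\frac{30\kappa}\gamma,\qquad c:=\frac{\rho^4}{2^{22}},$$
and the parameters
$$\lambda:=\frac{\Lambda(n)}n,\qquad b:=\lfloor\sqrt k\rfloor,\qquad s:=\lfloor c\lambda\log b\rfloor,\qquad m:=ns,\qquad\beta:=\frac14\sqrt{\frac{\log b}s}.$$
We have $C_*\le\lambda\le n\le b^{1/10}$. By taking $C_*$ large, we may therefore assume that $b$ exceeds any fixed constant and that
$$s\ge\log b,\qquad s+1\le\kappa m\le b^{1/4}/2,\qquad m=\Theta(\Lambda(n)\log k).\tag{6}$$
For a matrix $A$ and sets $U,V$, write $A(U,V):=\sum_{u\in U,v\in V}A_{uv}$.

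**Claim 4.6.** *There is a matrix $A\in\{\pm1\}^{b\times b}$ such that:*

1. *for all $U,V\subseteq[b]$, $\ |A(U,V)|\le2\sqrt{|U||V|(|U|+|V|)\log b}$;*
2. *for every $U$ of size $s$, the set $R(U):=\{v:A(U,\{v\})\ge\beta s\}$ has at least $\sqrt b$ elements.*

*Proof.* Choose $A$ uniformly. By Hoeffding's inequality, item 1 fails for given nonempty $U,V$ with probability at most $2b^{-2(|U|+|V|)}$. These probabilities sum to at most $2/(b-1)^2$.

For item 2, let $j=\lceil(1+\beta)s/2\rceil$. By (6), $\beta\le1/4$ and $\beta s\ge2$, so $0\le2j/s-1\le2\beta$. We use the standard lower bound on binomial probabilities, together with $\mathrm{KL}(\frac{1+x}2\|\frac12)\le x^2$. For fixed $U$ and $v$, this gives
$$\Pr[v\in R(U)]\ge\binom sj2^{-s}\ge\frac{e^{-s\,\mathrm{KL}(j/s\,\|\,1/2)}}{s+1}\ge\frac{e^{-4\beta^2s}}{s+1}=\frac{b^{-1/4}}{s+1}\ge\frac2{\sqrt b}.$$
The columns are independent, so a Chernoff bound gives $\Pr[|R(U)|<\sqrt b]\le e^{-\sqrt b/4}$. There are at most $b^s\le e^{b^{1/4}\log b}$ sets $U$. For large $b$, both items thus hold with positive probability. ∎

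Fix such a matrix. Let $\Sigma:=[n]\times\{\mathsf L,\mathsf R\}\times[b]$, and call the points with first coordinate $i$ the $i$-th *cell*. A *random signature* $S\subseteq\Sigma$ is generated as follows. Independently for each cell $i$, choose a uniform $s$-subset $U_i$ of $[b]$, and then a uniform $s$-subset $V_i$ of $R(U_i)$. The signature consists of the $2m$ points $(i,\mathsf L,u)$ with $u\in U_i$ and $(i,\mathsf R,v)$ with $v\in V_i$.

Set $L:=\lfloor b^{\gamma m/10}\rfloor$, $d:=\lceil16\log L\rceil$, and $Q:=2$. For large $b$, the disjoint union of $\Sigma$ and $[d]\times[2]$ fits inside $[k]$. Draw independent random signatures $S_1,\dots,S_L$ and independent uniform words $y_1,\dots,y_L$. The property is
$$\mathcal P:=\bigcup_{\ell=1}^L\mathcal P_\ell,\qquad\mathcal P_\ell:=\big\{(1-\rho)\,\mathbf g+\rho\,\mathbf u_{S_\ell}\ :\ \mathbf g\text{ is a distribution on }G_\ell\big\}.$$
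For $H\subseteq\Sigma$, let $\mathcal L(H):=\{\ell:|S_\ell\cap H|\ge\gamma m\}$.

**Claim 4.7** (Few signatures overlap a small set). *With probability at least $9/10$, every $H\subseteq\Sigma$ with $|H|\le\kappa m$ satisfies $|\mathcal L(H)|<J$.*

*Proof.* Fix $H$, and generate a signature one point at a time. Given the earlier points, each point is uniform among at least $\sqrt b-s\ge\sqrt b/2$ choices. By (6), it lies in $H$ with conditional probability at most $b^{-1/4}$. For large $b$, therefore,
$$\Pr[|S\cap H|\ge\gamma m]\le2^{2m}b^{-\gamma m/4}\le b^{-\gamma m/5}.$$
It follows that $\Pr[|\mathcal L(H)|\ge J]\le(Lb^{-\gamma m/5})^J\le b^{-3\kappa m}$. A union bound over the at most $(2nb+1)^{\kappa m}\le b^{2\kappa m}$ sets $H$ proves the claim. ∎

**Claim 4.8** (Hardness without Merlin). *With probability at least $8/10$, testing $\mathcal P$ with proximity $1/5$ requires $\Omega(m)$ samples, and estimating $D$ to within $\pm1/20$ requires $\Omega(m\log k)$ samples.*

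*Proof.* Write $\mathbf p_{S,y}:=(1-\rho)\mathbf g_y+\rho\mathbf u_S$. Members of $\mathcal P_\ell$ give $G_\ell$ mass $1-\rho$. If $y$ is remote, then $\mathbf g_y(G_\ell)\le3/4$ for every $\ell$, and so
$$D(\mathbf p_{S,y})\ge\frac{1-\rho}4>\frac15,\qquad D(\mathbf g_y)\ge\frac14-\rho>\frac15.$$

For testing, let $N=\lfloor\log L/(2\log k)\rfloor=\Omega(m)$. Apply Lemma 4.4 to $\nu=\mathbf p_{S,y}^{\otimes N}$, where $S$ is a random signature and $y$ is a uniform word. With probability at least $9/10$, the mixture $\frac1L\sum_\ell\mathbf p_{S_\ell,y_\ell}^{\otimes N}$ is within $1/10$ of $\mathbb E\nu$. An $N$-sample tester would accept the former with probability at least $2/3$ and the latter with probability at most $1/3+1/L$, which is impossible.

For estimation, note that $D(\mathbf g_{y_\ell})\le\rho$. An estimator therefore distinguishes each $\mathbf g_{y_\ell}$ from each remote $\mathbf g_y$. With probability at least $9/10$ the list is hard, and then this takes $\Omega(\log L)=\Omega(m\log k)$ samples. ∎

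From now on, fix signatures and words for which the conclusions of Claims 4.7 and 4.8 hold.

#### 4.3.2 The two proofs, and their analysis

Suppose that $\mathbf p(G_\ell)\ge1-a$, where $\rho\le a<1$. Taking $\mathbf g=\mathbf p(\cdot\mid G_\ell)$ gives a member of $\mathcal P_\ell$ that shares mass at least $1-a$ with $\mathbf p$. Thus
$$\mathbf p(G_\ell)\ge1-a\quad\Longrightarrow\quad D(\mathbf p)\le a.\tag{7}$$
In particular, every $\frac1{100}$-far distribution has $\mathbf p(G_\ell)<1-2\rho$ for all $\ell$.

This gives the proof of membership. Merlin sends $\ell$. Arthur privately estimates $\mathbf p(G_\ell)$ to within $\rho/3$ from $O(1/\varepsilon)$ samples, and accepts if the estimate is at least $1-3\rho/2$.

The proof of farness uses a statistic $W_H$ of $n$ samples, defined for each $H\subseteq\Sigma$ as a sum over cells. Cell $i$ contributes $A_{uv}$ if it contains exactly two samples, these are $(i,\mathsf L,u)$ and $(i,\mathsf R,v)$, and neither lies in $H$. Otherwise it contributes $0$.

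Moving a sample within a cell changes $W_H$ by at most 2. Adding a sample to a cell, or removing one, changes that cell's contribution by at most 1. Hence $W_H$ has sensitivity at most 2. Set $\tau:=\rho^2\beta n/64$.

> **Algorithm 1** Private proof of farness
>
> 1. **Merlin:** Send $H=\{x\in\Sigma:\mathbf p(x)>1/(\kappa m)\}$.
> 2. **Arthur:** Reject unless the message is a subset of $\Sigma$ of size at most $\kappa m$.
> 3. **Arthur:** For each $\ell\in\mathcal L(H)$, use fresh samples to estimate $\mathbf p(G_\ell)$ privately, to within $\rho/3$ and with failure probability at most $1/(6J)$. Reject if any estimate is at least $1-3\rho/2$.
> 4. **Arthur:** Draw $n$ fresh samples. Accept if and only if $W_H+\mathrm{Lap}(2/\varepsilon)\le3\tau$.

For every message, the steps use disjoint samples and each is $\varepsilon$-DP, so the protocol is $\varepsilon$-Arthur-private. By Claim 4.7, it takes $n+O(1/\varepsilon)=O(n)$ samples.

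To analyze Step 4, let $\omega_i$ be the mass of cell $i$, and let $\mathbf p'$ be $\mathbf p$ with its entries in $H$ set to zero. Summing over the possible indices of the two samples in each cell gives
$$\mathbb EW_H=n(n-1)\sum_{i=1}^n(1-\omega_i)^{n-2}B_i,\qquad B_i:=\sum_{u,v}\mathbf p'(i,\mathsf L,u)\,\mathbf p'(i,\mathsf R,v)\,A_{uv}.\tag{8}$$

**Claim 4.9** (The statistic is small when Merlin is honest). *For every $\mathbf p$, the set $H$ of Step 1 satisfies $\mathbb EW_H\le2\tau$.*

*Proof.* Let $\theta:=1/(\kappa m)\le1/n$ and $a_i:=\lceil\omega_i/\theta\rceil$. On each side of cell $i$, the vector $\mathbf p'/\theta$ has entries in $[0,1]$ and sum at most $a_i$. It is therefore a convex combination of indicators of sets of size at most $a_i$. By item 1 of Claim 4.6,
$$|B_i|\le2\theta^2\sqrt{2a_i^3\log b}\le3\sqrt{\theta\log b}\,(\omega_i+1/n)^{3/2}.$$
We have $(1-\omega_i)^{n-2}\le e^{-n\omega_i/2}$, and $(x+1)^{3/2}e^{-x/2}\le2$ for all $x\ge0$. Substituting into (8),
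$$\mathbb EW_H\le6n^{3/2}\sqrt{\theta\log b}=\frac{24\beta n}{\sqrt\kappa}=2\tau.\qquad∎$$

**Claim 4.10** (The statistic is large for unlisted signatures). *If $\mathbf p\in\mathcal P_\ell$ and $\ell\notin\mathcal L(H)$, then $\mathbb EW_H\ge4\tau$.*

*Proof.* Let $U_i,V_i$ be the sets defining $S_\ell$, and let $U'_i,V'_i$ be what remains of them after deleting the points of $H$. Let $h_i$ be the number of points deleted in cell $i$, so that $\sum_ih_i<\gamma ns$. By the definition of $R(U_i)$ and item 1 of Claim 4.6,
$$\begin{aligned}A(U'_i,V'_i)&=A(U_i,V'_i)-A(U_i\setminus U'_i,V'_i)\\&\ge\beta s(s-h_i)-2\sqrt{2h_is^2\log b}\\&\ge\beta s\big(s-h_i-12\sqrt{h_is}\big).\end{aligned}$$
By Cauchy–Schwarz, $\sum_i\sqrt{h_is}\le\sqrt\gamma\,ns$. Hence
$$\sum_iA(U'_i,V'_i)\ge\beta ns^2(1-\gamma-12\sqrt\gamma)\ge\frac{\beta ns^2}2.$$
Each point of $S_\ell$ has mass $\rho/(2ns)$, and each cell has mass $\rho/n$. Since $n(n-1)(1-\rho/n)^{n-2}\ge n^2/2$, equation (8) gives
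$$\mathbb EW_H\ge\frac{n^2}2\cdot\frac{\rho^2}{4n^2s^2}\cdot\frac{\beta ns^2}2=4\tau.\qquad∎$$

*Proof of Theorem 4.1, item 2.* By Fact 2.3, the quantity in Step 4 has variance at most $n+8/\varepsilon^2\le9n^2/\lambda$. Since $\beta^2\ge1/(16c\lambda)$, we have
$$\tau^2\ge\frac{\rho^4n^2}{2^{16}c\lambda}=\frac{64n^2}\lambda.$$
The quantity therefore deviates from its mean by $\tau$ or more with probability at most $9/64<1/6$.

**Completeness.** Let $\mathbf p$ be $\frac1{100}$-far and let Merlin be honest. Step 2 passes. Step 3 fails with probability at most $1/6$ by (7), and Step 4 fails with probability at most $1/6$ by Claim 4.9.

**Soundness.** Let $\mathbf p\in\mathcal P_\ell$, and let $H$ be any message that passes Step 2. If $\ell\in\mathcal L(H)$, then Step 3 rejects with probability at least $5/6$, because $\mathbf p(G_\ell)=1-\rho$. Otherwise, Step 4 rejects with probability at least $5/6$ by Claim 4.10.

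Both proofs thus have the stated parameters. The lower bounds follow from Claim 4.8 and (6). ∎

### 4.4 The proximity threshold

The idea is to combine two constraints. Membership is easy to prove for the first, and farness is easy to prove for the second. Each proof spends its proximity on ignoring the constraint that it cannot handle.

*Proof of Theorem 4.2.* Choose constants $0<a_0<\alpha_0$, $0<a_1<\alpha_1$, and $Q\ge2$ such that
$$(a_0+a_1)\Big(1-\frac3{2Q}\Big)>\alpha.$$
Let $d=\lfloor(k-1)/(2Q)\rfloor$ and $L=\lfloor e^{d/(4Q^2)}\rfloor$, and fix a hard list. Embed in $[k]$ two disjoint copies of $[d]\times[Q]$ and one further point $\star$. Primes denote objects in the second copy. Let $\mathcal P$ consist of the distributions
$$a_0\,\mathbf g+a_1\,\mathbf g'+(1-a_0-a_1)\,\delta_\star,$$
where $\mathbf g$ is supported on some $G_\ell$ and $\mathbf g'$ lies in the convex hull of $\mathbf g'_{y_1},\dots,\mathbf g'_{y_L}$.

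**Membership.** Put $\zeta=(\alpha_1-a_1)/2$. Suppose that $\mathbf p(G_\ell)\ge a_0-\zeta$ and $\mathbf p(\star)\ge1-a_0-a_1-\zeta$. Then $\mathbf p$ shares mass at least $1-\alpha_1$ with a member of $\mathcal P$, so it is not $\alpha_1$-far. Every member satisfies both inequalities with slack $\zeta$, for some $\ell$. Merlin sends this $\ell$. Arthur privately estimates the two masses to within $\zeta/3$, and accepts if the estimates satisfy both inequalities with slack $\zeta/2$.

**Farness.** Every point of the convex hull of $\mathcal P$ is within $a_0$ of $\mathcal P$, since only its part in the first copy needs to change. An $\alpha_0$-far distribution is therefore $(\alpha_0-a_0)$-far from the hull, and Lemma 4.3 applies.

**Testing.** Let $\mathbf p_y:=a_0\mathbf g_y+a_1\mathbf g'_y+(1-a_0-a_1)\delta_\star$. Each $\mathbf p_{y_\ell}$ lies in $\mathcal P$. Now let $y$ be remote, and let $\mathbf q\in\mathcal P$ have its first part supported on $G_\ell$. The event $E=(G_y\setminus G_\ell)\cup G'_y$ satisfies
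$$\mathbf p_y(E)\ge a_0\Big(1-\frac3{2Q}\Big)+a_1,\qquad\mathbf q(E)\le\frac{3a_1}{2Q}.$$
Hence $\mathbf p_y$ is $\alpha$-far. A sample from $\mathbf p_y$ can be simulated with one sample from $\mathbf g_y$. By hardness of the list, a tester needs $\Omega(\log L/\log Q)=\Omega(k)$ samples. ∎

## A Consequences for Augmented Testing

We follow [CGPS26, Definition A.2], with error parameter $1/3$. An augmented tester with proximity $\alpha$ receives samples and an advice string, and outputs accept, reject, or $\perp$. Each distribution has a set of *good* advice strings. Each of the following has probability at most $1/6$:

- rejecting a member of $\mathcal P$, under any advice;
- accepting a member of $\mathcal F_\alpha$, under any advice;
- outputting $\perp$ under good advice.

The tester is $\varepsilon$-DP if it is so for every fixed advice string.

**Corollary A.1.** *Suppose $\mathcal P$ has an $\varepsilon$-DP augmented tester with proximity $\alpha$ and $n$ samples.*

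1. *If every distribution in $\mathcal P\cup\mathcal F_\alpha$ has good advice, then $\mathcal P$ has an $\varepsilon$-DP tester with proximity $2\alpha+\eta$ and $O(\Lambda(n)\log k/\eta^4)$ samples. For constant $\alpha\le1/2$, testing at a constant proximity below $2\alpha$ can require $\Omega(k)$ samples even when $n=O(1/\varepsilon)$.*
2. *If every distribution has good advice, as in [AIRS24], then $\mathcal P$ has an $\varepsilon$-DP tester with the same proximity $\alpha$ and $O(\Lambda(n)\log k)$ samples.*

*In both cases, the bound $\Lambda(n)\log k$ is optimal in the parameter range of Theorem 4.1.*

*Proof.* For item 1, treating $\perp$ as a failed proof gives proofs of membership and farness, as in [CGPS26, Theorem A.4]. Theorem 3.1 then applies.

Conversely, two private MA proofs give a private augmented tester. The advice names an answer and supplies the corresponding proof. The tester checks the proof a constant number of times on fresh samples. It outputs the named answer if most checks pass, and $\perp$ otherwise. Theorems 4.1 and 4.2 therefore give both lower bounds for item 1.

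For item 2, we may assume $\mathcal F_\alpha\ne\emptyset$. Repeat the proof of Theorem 3.1 with $\mathcal F=\mathcal F_\alpha$ and $\eta=1$, omitting the functions $w_z$. For each $z$ of positive probability, let $\phi_z$ be the probability of outputting accept under a fixed good advice string for $\mathbf q_z$. Then $\phi_z(\mathbf p)\le1/6$ on $\mathcal F_\alpha$. The probability of outputting $\perp$ under this advice is also an $(n,\varepsilon)$-test, and its mean at $\mathbf q_z$ is at most $1/6$. Hence
$$\mathbb E\,\phi_Z(\mathbf r)\ge1-\tfrac16-\big(\tfrac16+\mathbb E\Gamma_t\big)\ge\tfrac58,$$
and the rest of the argument is unchanged.

Finally, the property of Section 4.3 has an augmented tester with proximity $3\rho$ for which every distribution has good advice. If $\mathbf p(G_\ell)\ge1-2\rho$ for some $\ell$, the advice names $\ell$. The tester distinguishes this case from $\mathbf p(G_\ell)<1-3\rho$, which by (7) holds for all $3\rho$-far distributions. Otherwise $\mathbf p(G_\ell)<1-2\rho$ for every $\ell$, and this is all that the completeness of Algorithm 1 requires. Claim 4.8 thus gives the lower bound for item 2 as well. ∎
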